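# Recovering edge directions under overlapping and nonoverlapping models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed network of which only the undirected skeleton is recorded. Under block models that treat senders and receivers alike, the skeleton cannot distinguish the network from its reversal. We show that it can under the overlapping and nonoverlapping model, where senders have mixed memberships and receivers are pure. When the sending and receiving communities cross, a spectral algorithm recovers the directed edge probabilities from the skeleton, up to one global reversal. In sparse networks it attains the rate that is optimal when directions are observed. For equal numbers of row and column communities, we find the sharp number of mixed nodes needed to resolve the reversal. This number falls from $n^{1/2-o(1)}$ at slowly growing degrees to a single node at an explicit multiple of $\log n$. Above the threshold, a polynomial-time algorithm orients the edges as accurately as an oracle that knows all the parameters.

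## 1 Introduction

Many ties are initiated by one party but recorded without a direction. We review only the work closest to the problem of restoring these directions. The stochastic co-blockmodel (ScBM) of Rohe et al. (2016) gives each node one sending and one receiving community. The directed mixed membership model (DiMMSB) of Qing and Wang (2021) lets both memberships be mixed. Qing (2021) introduced an intermediate model, the overlapping and nonoverlapping model (ONM), with $K_r$ overlapping row communities and $K_c\ge K_r$ nonoverlapping column communities. Optimal rates and exact recovery under ScBM are studied by Zhou and Amini (2020), Braun and Tyagi (2023) and Qing (2026). All these works observe the directions. The families ScBM and DiMMSB are closed under reversing every edge, so their directions cannot be identified from an undirected graph. ONM is not closed under reversal. We therefore ask: *can the directions of an ONM network be recovered after they have been erased, and how much overlap does this take?*

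Guo et al. (2013) predict some directions from the known directions of other edges, and Zhang et al. (2014) infer hidden directions from empirical regularities of social networks. We know of no statistical theory for the problem under a block model. The complement of an ONM skeleton follows the popularity adjusted block model of Sengupta and Chen (2018). Work on that model (Koo et al., 2023; Dreveton et al., 2025) concerns labels and popularities, and the popularities are determined only up to a scalar for each pair of communities. Using the asymmetry of a model class to identify a direction is familiar in causal discovery (Shimizu et al., 2006).

We make three contributions. First, we identify the directed model from its symmetrization, provided that sending and receiving communities cross. When $K_r=K_c$, the directions are identifiable exactly when at least one node is mixed. Second, we estimate the directed model up to reversal at any diverging degree, and show that in sparse networks erasing the directions does not worsen the rate. Third, and mainly, we find the sharp threshold on the number of mixed nodes for resolving the reversal when $K_r=K_c$.

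The threshold has the form of a sparse mixture detection boundary (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014; Arias-Castro and Wang, 2015; Kotekal, 2022). Those results test a known null distribution from independent observations. Here the observations are dependent, the null is an unknown mixture, and its labels may be impossible to recover exactly. We must also decide *which side* is mixed. Our test combines the identity of Robbins (1956) with squares of polynomials vanishing on the support of a mixing distribution, a device from the method of moments (Lindsay, 1989).

***Notations.*** We write $[m]=\{1,\dots,m\}$ and $X'$ for the transpose of $X$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_n=\|x\|/\sqrt n$ on $\mathbb R^n$. The coordinate vectors are $e_k$, the all-ones vector is $\mathbf 1$, and $\Delta$ is the probability simplex in $\mathbb R^{K_r}$. The operations $x\circ y$ and $x/y$ are entrywise, and $x^\alpha$ and $z!$ are multi-index notation. The mass function of independent Poisson variables with mean vector $\lambda$ is $\mathrm{Poi}(z;\lambda)$, and
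$$I(y\|x)=\sum_b\{y_b\log(y_b/x_b)-y_b+x_b\}.$$
Positive constants $c,C$ do not depend on $n$ and may change between lines. "Whp" means with probability tending to one.

## 2 The skeleton of the overlapping and nonoverlapping model

The row and column nodes are the same set $[n]$, and $2\le K_r\le K_c$. Node $i$ has a sending membership $\pi_i\in\Delta$ and a receiving label $\ell(i)\in[K_c]$, and every label is used. Put $\gamma_i=e_{\ell(i)}$, and let $\Pi_r,\Pi_c$ have rows $\pi_i',\gamma_i'$. Let $P=\rho\tilde P$, where $\tilde P\in(0,1]^{K_r\times K_c}$ has columns $p_1,\dots,p_{K_c}$. Under ONM,
$$\Omega=\Pi_rP\Pi_c',\qquad A(i,j)\sim\mathrm{Bernoulli}(\Omega(i,j))\quad\text{independently for }i\ne j.$$

**Definition 1.** The *skeleton* is the undirected graph with $S(i,j)=\max\{A(i,j),A(j,i)\}$ for $i\ne j$. The *population skeleton* is $M=\Omega+\Omega'$.

Off the diagonal, $\mathbb ES=M+O(\rho^2)$. A node is *pure* if $\pi_i$ is a coordinate vector and *mixed* otherwise. The *cell* $(a,k)$ consists of the nodes with $\pi_i=e_a$ and $\ell(i)=k$. We use three conditions.

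- (S1) $\mathrm{rank}(\tilde P)=K_r$, and $\tilde P'\alpha\notin\mathrm{span}(\mathbf 1)$ for every nonzero $\alpha$ with $\mathbf 1'\alpha=0$.
- (S2) The $K_c(K_c-1)$ vectors $p_k-p_l$, $k\ne l$, are distinct.
- (S3) Every cell is nonempty.

Conditions (S1) and (S2) hold for almost every $\tilde P$, and (S1) implies (S2) when $K_r=K_c$. Condition (S3) is what we mean by crossing communities. It cannot simply be dropped: if $\Pi_r=\Pi_c$, then $M$ depends on $P$ only through $P+P'$.

Let $K_e$ be the number of vertices of $\mathcal C=\mathrm{conv}\{p_k\}$. Number them $p_1,\dots,p_{K_e}$ and collect them in a matrix $\tilde P_e$. By (S1), $K_e\ge K_r$. Equality holds if $K_r=K_c$. If $K_r<K_c$, then $K_e>K_r$ for almost every $\tilde P$.

**Proposition 2.** *Let $\Omega$ and $\check\Omega$ come from models with the same $(K_r,K_c)$ that satisfy (S1)–(S3), and suppose $\Omega+\Omega'=\check\Omega+\check\Omega'$. Then $\check\Omega\in\{\Omega,\Omega'\}$. If $K_e>K_r$, or if $\Pi_r$ has more than $K_c$ distinct rows, then $\check\Omega=\Omega$. When $K_r=K_c$, the matrix $M$ determines $\Omega$ if and only if some node is mixed.*

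Without (S3), enough overlap still determines the directed probabilities inside each column community.

**Proposition 3.** *Suppose that, for each $k\ne l$, the numbers $\pi_i'(p_k-p_l)$ take more than $K_c$ values within some column community. Then every ONM with $K_c$ column communities and the same $M$ has the same column partition. Its mean is $\Omega+\Pi_c\Gamma\Pi_c'$ for a skew-symmetric $\Gamma$.*

### 2.1 A spectral algorithm for the skeleton

For $\pi,p\in\mathbb R^{K_r}$, let $m(\pi,p)\in\mathbb R^n$ have $j$-th entry $\pi'p_{\ell(j)}+\pi_j'p$. The map $m$ is linear in $(\pi,p)$, and the $i$-th row of $M/\rho$ is $m_i=m(\pi_i,p_{\ell(i)})$. Put $m_{ak}=m(e_a,p_k)$. The *defect* of an array of vectors $(v_{ak})$ is
$$\max_{a,\bar a,k,l}\|v_{ak}-v_{al}-v_{\bar ak}+v_{\bar al}\|_n.$$
The ideal simplex of mixed membership models (Jin et al., 2017) is replaced here by a product of two polytopes.

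**Lemma 4.** *Assume (S1) and (S2), and let every cell have at least $c_0n>0$ nodes.*

*(a) If $\mathbf 1'\alpha=0$, then $c(\|\alpha\|+\|\beta\|)\le\|m(\alpha,\beta)\|_n\le C(\|\alpha\|+\|\beta\|)$, with constants depending only on $\tilde P$ and $c_0$. The polytope $\mathcal R=\mathrm{conv}\{m_i\}$ equals $m(\Delta\times\mathcal C)$ and has the $K_rK_e$ vertices $m_{ak}$, $k\le K_e$.*

*(b) An arrangement of these vertices in a $K_r\times K_e$ array has defect zero if and only if it arises from $(m_{ak})$ by permuting rows and columns and, when $K_e=K_r$, possibly transposing.*

This gives an ideal algorithm with input $M$. Arrange the vertices of $\mathcal R$ with defect zero. Read $\tilde P(a,k)$ as half the $j$-th entry of $m_{ak}$, for any $j$ with $m_j=m_{ak}$. Write each $m_i$ as a convex combination of the vertices. By (a), the row sums of the weights are $\pi_i$, and $\tilde P_e$ maps their column sums to $p_{\ell(i)}$. This recovers $\Omega$, or $\Omega'$ if the array was transposed.

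Algorithm 1 is the empirical version. Its vertex search adapts that of Jin et al. (2017). For later use, each edge of $S$ may have been retained independently with probability $\tau$. Unless stated otherwise, $\tau=1$. Put
$$d=n\rho,\qquad\varpi=(\tau d)^{-1/2}+\rho.$$

**Algorithm 1: Skeleton Spectral Algorithm (SSA).** *Input:* the graph and $K_r,K_c,c_0,\rho,\tau$.

1. Delete the edges at the $\lfloor n/(\tau d)^2\rfloor$ nodes of largest degree. Let $\hat M$ be a best rank-$2K_r$ approximation of the resulting adjacency matrix, and let $\hat m_i$ be the rows of $\hat M/(\tau\rho)$.
2. Let $\mathcal N_j$ index the $\lceil c_0n/2\rceil$ rows nearest to $\hat m_j$, and let $r_j$ be the largest of their distances to it. All distances are in $\|\cdot\|_n$. For $\mathcal J\subset[n]$, put
$$\mathrm{cost}(\mathcal J)=\max_{j\in\mathcal J}r_j+\Big\{\frac1n\sum_i\mathrm{dist}^2\big(\hat m_i,\mathrm{conv}\{\hat m_j:j\in\mathcal J\}\big)\Big\}^{1/2}.$$
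Find the smallest size, at most $K_rK_c$, at which some set costs at most $\sqrt\varpi$. Take a cheapest set $\mathcal J$ of this size.
3. Arrange $\mathcal J$ in an array $j(a,k)$ with $K_r$ rows so as to minimize the defect of $(\hat m_{j(a,k)})$.
4. Let $\hat P(a,k)$ be half the average entry of $\hat m_{j(a,k)}$ over $\mathcal N_{j(a,k)}$. Write the projection of $\hat m_i$ onto the convex hull of the array as a convex combination of its entries. Let $\hat\pi_i$ and $\hat\gamma_i$ be the row and column sums of the weights.

*Output:* $\hat\Omega(i,j)=\rho\,\hat\pi_i'\hat P\hat\gamma_j$.

In both of our algorithms, the output is arbitrary if a step is undefined.

### 2.2 Main results for SSA

The following assumption is in force from now on.

**Assumption 5.** The matrix $\tilde P$ is fixed and satisfies (S1) and (S2). Every cell has at least $c_0n$ nodes, for a fixed $c_0>0$. Moreover, $\rho\to0$ and $d\to\infty$.

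**Lemma 6.** *Suppose $\tau d\to\infty$. Whp there are $\zeta_i\ge0$ with $n^{-1}\sum_i\zeta_i^2\le C\varpi^2$ such that*
$$\|\hat P-\tilde P_e\|\le C\varpi,\qquad\|\hat\pi_i-\pi_i\|+\|\tilde P_e\hat\gamma_i-p_{\ell(i)}\|\le C(\varpi+\zeta_i)\quad\text{for all }i,$$
*after permuting the rows and columns of the array and, when $K_e=K_r$, possibly transposing it.*

An *orientation rule* sees $S$ and chooses a direction for each edge. Its *accuracy* is the fraction of the chosen arcs that are present in $A$. Write $\mathrm{acc}(X)$ for the accuracy of choosing $i\to j$ when $X(i,j)>X(j,i)$, with ties broken arbitrarily. Put
$$\mathrm{acc}^*=\frac{\sum_{i<j}\max\{\Omega(i,j),\Omega(j,i)\}}{\sum_{i<j}M(i,j)}.$$

**Theorem 7.** *Whp one of the matrices $X\in\{\hat\Omega,\hat\Omega'\}$ satisfies*
$$\frac{\|X-\Omega\|_F}{\|\Omega\|_F}\le C(d^{-1/2}+\rho),\qquad\mathrm{acc}(X)\ge\mathrm{acc}^*-o(1).\tag{1}$$
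*If $K_e>K_r$, then $X=\hat\Omega$ does. Every orientation rule, even one that knows $\Omega$, has accuracy at most $\mathrm{acc}^*+o_{\mathbb P}(1)$. If $K_rK_cc_0<1$, every estimator of $\Omega$ has worst-case mean squared relative error at least $c/d$, even when it observes $A$.*

The rate in (1) is thus optimal for $\rho\le n^{-1/3}$. For generic $\tilde P$ with $K_r<K_c$, the two factors of $\mathcal R$ have different numbers of vertices, and Theorem 7 restores the directions.

## 3 The amount of overlap needed to orient the network

Let $K_r=K_c=K$ and $q=K^2$. It remains to choose between $\hat\Omega$ and $\hat\Omega'$, and only mixed nodes can decide this.

Call $t_i=(\pi_i,\gamma_i)$ the *type* of node $i$. A node or type is *$\eta$-mixed* if $1-\|\pi\|^2\ge\eta$. Index the cells by $b=(a,k)$, with pure types $u_b=(e_a,e_k)$. For $t=(\pi,\gamma)$ and $\bar t=(\bar\pi,\bar\gamma)$, put
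$$B(t,\bar t)=\pi'\tilde P\bar\gamma+\bar\pi'\tilde P\gamma,$$
so that $M(i,j)=\rho B(t_i,t_j)$.

**Definition 8.** Fix a $K\times K$ matrix $w$ of positive probabilities summing to one, and a distribution $\nu$ on types that gives no mass to pure types. In the *model $(\tilde P,w,\nu,s)$*, a uniformly random set $\mathcal M$ of $s\le n/2$ nodes receives independent types from $\nu$. Each other node independently receives type $u_b$ with probability $w_b$.

Dirichlet memberships are allowed, as is a single mixed type. The cell condition in Assumption 5 holds whp for any $c_0<\min_bw_b/2$. Define $x(t)\in\mathbb R^q$ by $x(t)_b=w_bB(t,u_b)$, and put
$$I_0(y)=\min_bI(y\|x(u_b)),\qquad I_\nu(y)=\min_{t\in\mathrm{supp}\,\nu}I(y\|x(t)).$$
The critical number of mixed nodes will be $e^{\kappa_n}$, where
$$\kappa_n=\min_{y\in[0,\infty)^q}\Big\{dI_\nu(y)+\tfrac12\big(\log n-dI_0(y)\big)_+\Big\}.\tag{2}$$
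Taking $y=x(t)$ with $t\in\mathrm{supp}\,\nu$ shows that $0\le\kappa_n\le\frac12\log n$.

### 3.1 An algorithm for orienting the skeleton

Count each node's neighbours in $q$ fixed groups. Under $M$, the mean counts are an affine function of the node's type, *even if the groups contain misclassified nodes*. If this function is injective, then $1-\|\gamma_i\|^2$ is a quadratic polynomial in the mean counts, and it vanishes at every node. The corresponding polynomial $1-\|\pi_i\|^2$ is positive at mixed nodes.

We know these polynomials only approximately, and the plug-in error could swamp the contribution of a few mixed nodes. We therefore search over all sums of squares near the square of each estimate. On the receiving side, one candidate vanishes at every node. On the sending side, every candidate is nonnegative everywhere and bounded away from zero at the $\eta$-mixed nodes.

Let $\psi(\xi)$ list the monomials of degree at most two in $\xi\in\mathbb R^q$, and identify a quadratic polynomial with its coefficient vector. Let $\mathcal A=\{(\pi,\gamma):\mathbf 1'\pi=\mathbf 1'\gamma=1\}$ and $\mathcal Z=\{0,\dots,\lfloor d^2\rfloor\}^q$.

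**Algorithm 2: Skeleton Orientation Algorithm (SOA).** *Input:* $S,K,c_0,\rho$.

1. Set $\tau=d^{-1/2}$ and $\delta=\sqrt\varpi=(d^{-1/4}+\rho)^{1/2}$. Put each edge independently in $S_1$ with probability $\tau$, and otherwise in $S_2$. Run SSA on $S_1$ to obtain $\hat P$, $\hat t_i=(\hat\pi_i,\hat\gamma_i)$ and a pilot estimate $\hat\Omega_1$.
2. Put $\mathcal V_b=\{j:\|\hat t_j-u_b\|\le\delta\}$ and $D_b=(1-\tau)\rho|\mathcal V_b|$. Let $Y_i\in\mathbb N^q$ count the $S_2$-neighbours of $i$ in these groups, and let $N(z)=\#\{i:Y_i=z\}$.
3. Put $\hat\Lambda(t)=(\hat B(t,u_b))_b$, where $\hat B$ uses $\hat P$ in place of $\tilde P$. Let $\xi\mapsto(\hat\pi(\xi),\hat\gamma(\xi))$ be the least squares inverse of $\hat\Lambda$ on $\mathcal A$. Set $\hat g_1(\xi)=1-\|\hat\pi(\xi)\|^2$ and $\hat g_2(\xi)=1-\|\hat\gamma(\xi)\|^2$. For $h=1,2$, let
$$\mathcal W_h=\{\psi'W\psi:W\succeq0,\ \|W-\hat g_h\hat g_h'\|_F\le\sqrt\delta\}.$$
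4. For $Q(\xi)=\sum_{|\alpha|\le4}Q_\alpha\xi^\alpha$, put
$$T(Q,z)=\sum_{|\alpha|\le4}Q_\alpha\frac{(z+\alpha)!}{D^\alpha z!}N(z+\alpha),\qquad\sigma(z)=\max_{|\alpha|\le4}\sqrt{1+N(z+\alpha)}.$$
*Reject* side $h$ if no $Q\in\mathcal W_h$ satisfies $T(Q,z)\le d^{2q+11}\sigma(z)$ for all $z\in\mathcal Z$. If exactly one side is rejected, select it.
5. Otherwise, find a node $i$ maximizing $R_i=\min_bI(Y_i\|D\circ\hat\Lambda(u_b))$, and select the side with the larger $\hat g_h(Y_i/D)$.
6. Transpose $\hat\Omega_1$ if side 2 was selected. Run SSA on $S$ to obtain $\hat\Omega$.

*Output:* whichever of $\hat\Omega,\hat\Omega'$ is closer to $\hat\Omega_1$ in Frobenius norm.

Step 4 is a semidefinite feasibility problem in a bounded number of variables. Both algorithms run in polynomial time for fixed numbers of communities. SOA does not use $\tilde P,w,\nu$ or $s$.

### 3.2 Main results for SOA

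We say that SOA *succeeds* if its output satisfies (1) whp. The first result allows arbitrary memberships.

**Theorem 9.** *Fix $\eta>0$. SOA succeeds if at least $\sqrt n$ nodes are $\eta$-mixed. If $d/\log n\to\infty$, one $\eta$-mixed node is enough.*

Call a model *subcritical* if $s=0$ or if $\log s\le\kappa_n-\epsilon d$ for some fixed $\epsilon>0$. The next theorem is our main result.

**Theorem 10.** *Consider the model $(\tilde P,w,\nu,s)$.*

*(a) If $\log s\ge\kappa_n+\epsilon d$ for some fixed $\epsilon>0$, then SOA succeeds.*

*(b) Suppose the model is subcritical, and let $(\tilde P',w',\check\nu,\check s)$ be any subcritical model with the transposed matrices. For every orientation rule, the expected accuracies under the two models sum to $1+o(1)$. No estimator of $\Omega$ based on $S$ has relative error $o_{\mathbb P}(1)$ under both.*

*In particular, in a subcritical model with symmetric $\tilde P$ and $w$, every rule has expected accuracy $\frac12+o(1)$, even if it knows $\rho,\tilde P,w,\nu$ and $s$.*

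**Corollary 11.** *Let $\nu$ be the point mass at a mixed type $t$, and fix $\epsilon\in(0,1)$. If $dI_0(x(t))\ge(1+\epsilon)\log n$, then SOA succeeds for every $s\ge1$. If $dI_0(x(t))\le(1-\epsilon)\log n$, then the model with $s=1$ is subcritical.*

## 4 A numerical example

The numbers here are evaluations of our formulas, not simulations. Take
$$\tilde P=\begin{pmatrix}0.9&0.1\\0.1&0.9\end{pmatrix},\qquad w_b=\tfrac14,$$
and give $s=o(n)$ nodes the type $t=((\frac12,\frac12)',e_1)$. The average skeleton degree is $(1+o(1))d$, and $\mathrm{acc}^*\to0.7$. By Theorem 10, the best expected accuracy jumps from 50% to 70% at the threshold.

Order the cells as $(1,1),(1,2),(2,1),(2,2)$. Then $x(t)$ is the midpoint of
$$v=x(u_{(1,1)})=\tfrac14(1.8,1,1,0.2),\qquad\bar v=x(u_{(2,1)})=\tfrac14(1,1.8,0.2,1).$$
The objective in (2) is at least $\frac12\log n+d\{I(y\|x(t))-\frac14I(y\|v)-\frac14I(y\|\bar v)\}$. The expression in braces is minimized at $y_b=x(t)_b^2/\sqrt{v_b\bar v_b}$, where it equals $-J$ with $J=\frac12(38\sqrt5/75-1)\approx0.0665$. At this point $I_0(y)=I(y\|v)=I(y\|\bar v)\approx0.1658<1/6$. Hence
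$$e^{\kappa_n}=\sqrt n\,e^{-Jd}\qquad\text{for }d\le6\log n.$$
Also $I_0(x(t))\approx0.11797$, which gives the last column below.

| $d/\log n$ | $\to0$ | 1 | 3 | 6 | $>8.48$ |
|---|---|---|---|---|---|
| critical number of mixed nodes | $n^{1/2-o(1)}$ | $n^{0.434}$ | $n^{0.301}$ | $n^{0.101}$ | 1 |

With no mixed nodes, the skeleton is a block model on four cells. By Abbe and Sandon (2015), recovering them exactly requires $d/\log n$ to be at least the reciprocal of the Chernoff–Hellinger divergence between $v$ and $\bar v$. That divergence is $1-2/\sqrt5$, with reciprocal about $9.47$. In this example the whole transition takes place below the exact recovery threshold.

## 5 Discussions

The asymmetry of ONM carries information that survives when the directions are erased, and (2) measures how much overlap is needed to read it. When directions are observed, placing the overlap on the row side is a convention. Here it is a substantive assumption, which the skeleton cannot test.

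Several cases remain open. We do not treat the window $\log s=\kappa_n+o(d)$, bounded degrees, growing numbers of communities, or the degree-corrected extensions of ONM. In the nongeneric case $K_e=K_r<K_c$, we estimate $\Omega$ only up to reversal. The vertex search and the cutoff in SOA were chosen to keep the proofs short, and would need refinement for practical use.

## Appendix A. Tools

We use the following theorem of Le et al. (2017). Let a graph have independent edges, adjacency matrix $G$, and $d_0=n\max_{i,j}\mathbb EG(i,j)$. With probability at least $1-1/n$, the following holds for every set of at most $10n/d_0$ nodes. If the edges at these nodes are deleted, and the resulting graph $\tilde G$ has maximum degree $d_1$, then $\|\tilde G-\mathbb EG\|\le C(\sqrt{d_0}+\sqrt{d_1})$.

Le Cam's inequality says that a sum of independent Bernoulli$(\beta_j)$ variables is within total variation distance $\sum_j\beta_j^2$ of the Poisson law with the same mean. If $Y$ has independent coordinates, each Poisson or a sum of independent Bernoulli variables, Chernoff's bound gives
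$$\mathbb P(Y=z)\le e^{-I(z\|\mathbb EY)}.\tag{3}$$
By Stirling's formula, if $z=d(y+o(1))$ and $\lambda=d(x+o(1))$, then
$$\log\mathrm{Poi}(z;\lambda)=-dI(y\|x)+o(d),\tag{4}$$
uniformly for bounded $y\ge0$ and for $x$ in a compact subset of $(0,\infty)^q$.

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 4

(a) The upper bound is immediate. Restricting to pure nodes gives
$$\|m(\alpha,\beta)\|_n^2\ge c_0\sum_{a,k}(\alpha'p_k+\beta_a)^2.$$
If this sum vanishes, then $\tilde P'\alpha$ is constant. So $\alpha=0$ by (S1), and then $\beta=0$. The quadratic form is therefore positive definite, which proves the lower bound. Thus $m$ is injective on $\Delta\times\mathcal C$. The image contains every $m_i$, and each of its vertices is some $m_i$.

(b) Call two vertices *aligned* if they share their first or second index. Suppose $a\ne\bar a$ and $k\ne l$. By (a), the difference $m_{ak}-m_{\bar al}$ determines $e_a-e_{\bar a}$ and $p_k-p_l$. By (S2), no other ordered pair of vertices has this difference.

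In an array with defect zero, the difference of two entries in a common line (row or column) is repeated in a parallel line. Such entries are therefore aligned. There are as many pairs in a common line as there are aligned pairs, so the two relations coincide. The lines are the maximal sets of pairwise related entries, so the array has the same lines as $(m_{ak})$. Two distinct lines are parallel exactly when they are disjoint. This gives the stated form, and the converse is immediate. ∎

### B.2 Proof of Proposition 2

The number of vertices of the convex hull of the rows of $M$ determines $K_e$. By Lemma 4, the ideal algorithm returns $\Omega$ or $\Omega'$, and it returns $\Omega$ when $K_e>K_r$. Its output does not depend on the scale $\rho$. The same run also returns $\check\Omega$ or $\check\Omega'$, and returns $\check\Omega$ when $K_e>K_r$. This proves the first claim and the case $K_e>K_r$.

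If $\check\Omega=\Omega'$, then $\Omega$ has at most $K_c$ distinct rows. So does $\Pi_r$, since $P\Pi_c'$ has full row rank.

Let $K_r=K_c$. One mixed node gives $\Pi_r$ more than $K_c$ distinct rows. If there is none, then $\Omega'=\Pi_cP'\Pi_r'$ satisfies (S1)–(S3). Indeed, (S1) says that $\tilde P$ is invertible and that its doubly centred version has rank $K_r-1$, and transposition preserves both properties. Finally, $\Omega\ne\Omega'$. Otherwise (S3) would give $\tilde P(a,l)=\tilde P(\bar a,k)$ for all indices, contradicting (S1). ∎

Under Assumption 5, the last argument also gives
$$\|\Omega-\Omega'\|_F\ge cd,\qquad\|\Omega\|_F\asymp d.\tag{5}$$

### B.3 Proof of Proposition 3

Let the second model have labels $\check\ell$. Suppose $\check\ell(j)=\check\ell(\bar j)$ but $\ell(j)=k\ne l=\ell(\bar j)$. By the pigeonhole principle, there are $i,\bar i$ that agree in both $\ell$ and $\check\ell$ and satisfy $(\pi_i-\pi_{\bar i})'(p_k-p_l)\ne0$. The quantity
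$$M(i,j)-M(\bar i,j)-M(i,\bar j)+M(\bar i,\bar j)$$
is $\rho$ times this number in the first model and zero in the second, a contradiction. Hence $\check\ell$ refines $\ell$. Both have $K_c$ classes, so the partitions agree.

The matrix $\check\Omega-\Omega$ is skew-symmetric, and its $(i,j)$ entry depends on $j$ only through $\ell(j)$. It therefore depends on $i$ only through $\ell(i)$. ∎

### B.4 Proof of Lemma 6

*Spectral step.* A node has degree above $4\tau d$ with probability at most $e^{-c\tau d}$. By Markov's inequality, whp Step 1 deletes the edges at all such nodes. By Appendix A, the trimmed matrix differs from $\tau M$ in spectral norm by at most
$$C\sqrt{\tau d}+\tau(n\rho^2+2\rho)\le C\tau d\varpi.$$
Since $\mathrm{rank}(M)\le2K_r$, it follows that $\|\hat M-\tau M\|_F\le C\tau d\varpi$. So $\zeta_i=\|\hat m_i-m_i\|_n$ satisfies $n^{-1}\sum_i\zeta_i^2\le C\varpi^2$.

*Vertex search.* For a large $C$, fewer than $c_0n/2$ nodes have $\zeta_i>C\varpi$. Call the other nodes good. Each cell has more than $c_0n/2$ good nodes. Choosing one good node from each cell $(a,k)$ with $k\le K_e$ gives a set of cost at most $C\varpi$.

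Conversely, suppose $\mathrm{cost}(\mathcal J)\le\theta$, where $\theta\ge\varpi$. Each $\mathcal N_j$ contains a good node, so each $\hat m_j$ with $j\in\mathcal J$ lies within $C\theta$ of a point $o_j\in\mathcal R$. Averaging the second term of the cost over a cell shows that each vertex $m_{ak}$ lies within $C\theta$ of a convex combination of the $o_j$.

At each vertex $v$ of the fixed polytope $\Delta\times\mathcal C$, there is an affine function $\phi$ with $\phi(v)=0$ and $\phi(x)\ge\|x-v\|$ on the polytope. Pull the convex combination back by $m$. By Lemma 4(a), $\phi$ is at most $C\theta$ there, hence also at the preimage of some $o_j$. So some $\hat m_j$ with $j\in\mathcal J$ lies within $C\theta$ of $m_{ak}$.

The vertices are separated by a constant. Taking $\theta=\sqrt\varpi$ shows that the chosen size is $K_rK_e$. Taking $\theta=C\varpi$ then matches the chosen rows to the vertices within $C\varpi$.

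*Arrangement.* The true arrangement of the chosen rows has defect at most $C\varpi$. There are boundedly many arrangements. By Lemma 4, those not listed in part (b) have defect at least $c-C\varpi$. After the permitted relabelling, $\|\hat m_{j(a,k)}-m_{ak}\|_n\le C\varpi$.

*Parameters.* If $j\in\mathcal N_{j(a,k)}$, then $\|m_j-m_{ak}\|_n\le C\varpi+\zeta_j$. By Lemma 4(a), the $j$-th entry of $m_{ak}$ is within $C(\varpi+\zeta_j)$ of $2\tilde P(a,k)$. Averaging over $j$ and using Cauchy–Schwarz gives $|\hat P(a,k)-\tilde P(a,k)|\le C\varpi$.

The projection of $\hat m_i$ lies within $\zeta_i+C\varpi$ of $\hat m_i$, and within $C\varpi$ of $m(\hat\pi_i,\tilde P_e\hat\gamma_i)$. Lemma 4(a) gives the remaining bound. ∎

### B.5 Proof of Theorem 7

By Lemma 6, the appropriate $X$ satisfies $|X(i,j)-\Omega(i,j)|\le C\rho(\varpi+\zeta_i+\zeta_j)$. This proves the first bound in (1).

Whp $S$ has order $nd$ edges. Given $S$, the chosen arcs $i\to j$ are present independently, with probabilities $\Omega(i,j)/M(i,j)+O(\rho)$. The accuracy of any rule is therefore the average of these ratios plus $o_{\mathbb P}(1)$. Orienting by $\Omega$ maximizes the average, and the maximum is $\mathrm{acc}^*+o_{\mathbb P}(1)$ by Chebyshev's inequality. Orienting by $X$ loses at most $C(\varpi+\zeta_i+\zeta_j)$ on the edge $\{i,j\}$. The second bound in (1) follows from
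$$\sum_i\deg(i)\zeta_i\le\Big(\sum_i\deg(i)^2\Big)^{1/2}\Big(\sum_i\zeta_i^2\Big)^{1/2}=O_{\mathbb P}(nd\varpi).$$

For the lower bound, fix $\ell$ and fill the cells. Give each of the remaining $cn$ nodes the membership $K_r^{-1}\mathbf 1\pm d^{-1/2}(e_1-e_2)$. Changing one sign changes one row of $\Omega$, by a vector of squared norm at least $cn\rho^2/d$. It changes the law of $A$ by a bounded Kullback–Leibler divergence. Assouad's lemma gives $\sup\mathbb E\|X-\Omega\|_F^2\ge cd$ for every estimator $X$. Now use (5). ∎

## Appendix C. Proofs for Section 3

### C.1 Analysis of the rejection step

Condition on the types and on $S_1$. Whp Lemma 6 holds, and $S_1$ has at most $Cnd$ edges and maximum degree at most $C(d+\log n)$. We work on this event.

SOA treats the two sides symmetrically, so we may assume that the pilot array is correctly labelled and not transposed. By (5) and Theorem 7, it suffices to show that side 1 is selected whp.

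Since $\tilde P$ is invertible, $n^{-1}\sum_i\|\hat t_i-t_i\|^2\le C\delta^4$. So all but $o(n)$ nodes have $\|\hat t_i-t_i\|\le\delta$. The groups $\mathcal V_b$ are disjoint, and $D_b\asymp d$. The average true type $\bar u_b$ in $\mathcal V_b$ is within $C\delta$ of $u_b$. Put
$$\Lambda(t)=(B(t,\bar u_b))_b,\qquad\xi_i=\Lambda(t_i),\qquad\lambda_i=D\circ\xi_i.$$

Both $\Lambda$ and $\hat\Lambda$ are within $C\delta$ of the fixed map $t\mapsto(B(t,u_b))_b$. That map is injective on $\mathcal A$, by the proof of Lemma 4(a). Define $g_1,g_2$ from $\Lambda$ as $\hat g_1,\hat g_2$ were defined from $\hat\Lambda$. Then $\|g_h-\hat g_h\|\le C\delta$, and for every node we have the exact identities
$$g_1(\xi_i)=1-\|\pi_i\|^2,\qquad g_2(\xi_i)=0.\tag{6}$$

Let $f_i(z)=\mathrm{Poi}(z;\lambda_i)$ and $F=\sum_if_i$. Let $F_\eta$ be the same sum over the $\eta$-mixed nodes.

**Lemma 12.** *Whp side 2 is not rejected. Whp side 1 is rejected if, for fixed $\eta,c_1>0$, some $z\in\mathcal Z$ satisfies*
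$$F_\eta(z)\ge e^{c_1d}\sqrt{1+F(z)-F_\eta(z)}.\tag{7}$$

*Proof.* The edges of $S_2$ are conditionally independent. Their probabilities $\beta_{ij}$ vanish on the diagonal and on edges of $S_1$. Elsewhere they equal $(1-\tau)\rho B(t_i,t_j)+O(\rho^2)$. Since $B$ is linear in its second argument, Le Cam's inequality gives
$$\|\mathbb EY_i-\lambda_i\|_1+\mathrm{TV}(\mathrm{law}(Y_i),f_i)\le C\rho\,(d+\deg_{S_1}(i)).\tag{8}$$
The right side is $o(d)$ uniformly in $i$, and its sum over $i$ is at most $Cd^2$. In particular, $|\mathbb EN(y)-F(y)|\le Cd^2$.

Switching the edge $\{i,j\}$ on changes $N(y)$ by $\Delta_{ij}+\Delta_{ji}$, where $\Delta_{ij}$ is the change in $1\{Y_i=y\}$. We have $\Delta_{ij}=0$ unless $j$ belongs to a group, and
$$\beta_{ij}(1-\beta_{ij})\,\mathbb E\Delta_{ij}^2\le\mathbb P(Y_i=y,\ S_2(i,j)=1)+\beta_{ij}\mathbb P(Y_i=y).$$
Summed over the grouped nodes $j$, the right side is at most $(\|y\|_1+Cd)\mathbb P(Y_i=y)$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,N(y)\le Cd^2\,\mathbb EN(y)$ when $\|y\|_\infty\le d^2+4$.

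Hence $\mathbb E(N(y)-F(y))^2\le Cd^4(1+F(y))$. There are at most $Cd^{2q}$ such points $y$. By Chebyshev's inequality, with probability $1-O(d^{-2})$ all of them satisfy
$$|N(y)-F(y)|\le d^{q+3}\sqrt{1+F(y)}.\tag{9}$$
On this event, $\sqrt{1+N(y)}$ and $\sqrt{1+F(y)}$ differ by at most $d^{q+3}$. Both are at least one, so they are within a factor $2d^{q+3}$ of each other.

Robbins' identity reads
$$\frac{(z+\alpha)!}{D^\alpha z!}f_i(z+\alpha)=\xi_i^\alpha f_i(z).$$
For $z\in\mathcal Z$ and $|\alpha|\le4$, the factor on the left is at most $Cd^4$. The polynomials in $\mathcal W_1\cup\mathcal W_2$ have bounded coefficients. So (9) gives, for all such $Q$ and all $z\in\mathcal Z$,
$$\Big|T(Q,z)-\sum_iQ(\xi_i)f_i(z)\Big|\le Cd^{2q+10}\sigma(z)\le d^{2q+11}\sigma(z).\tag{10}$$

Since $C\delta\le\sqrt\delta$ eventually, $g_2^2\in\mathcal W_2$. By (6) and (10), side 2 is not rejected.

Every $Q\in\mathcal W_1$ is nonnegative, and $Q(\xi_i)\ge\eta^2/2$ at each $\eta$-mixed node. Thus
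$$T(Q,z)\ge\tfrac12\eta^2F_\eta(z)-d^{2q+11}\sigma(z).$$
Also $F(z+\alpha)\le Cd^4F(z)$, so $\sigma(z)\le Cd^{q+5}\sqrt{1+F(z)}$. Under (7) we have $F_\eta(z)\ge e^{c_1d}$, and therefore $\sqrt{1+F(z)}\le2e^{-c_1d/2}F_\eta(z)$. It follows that $T(Q,z)>d^{2q+11}\sigma(z)$ for every $Q\in\mathcal W_1$. ∎

It is now enough to verify (7), or to show that Step 5 would select side 1. We may pass to subsequences when doing so.

### C.2 Proof of Theorem 9

First suppose $d=O(\log n)$. The vectors $\lfloor\lambda_i\rfloor$ take at most $Cd^q$ values. So some $z\in\mathcal Z$ is shared by at least $c\sqrt n\,d^{-q}$ of the $\eta$-mixed nodes. Each of them has $f_i(z)\ge cd^{-q/2}$, which gives $F_{\eta/2}(z)\ge\sqrt n\,d^{-2q}$.

A node $j$ that is not $\eta/2$-mixed has type at distance at least $\eta/4$ from these nodes. Hence $\|\lambda_j-z\|\ge cd$, and $f_j(z)\le e^{-c_2d}$ by (3). Decrease $c_2>0$ so that $ne^{-c_2d}\ge1$. Then $1+F(z)-F_{\eta/2}(z)\le2ne^{-c_2d}$, and (7) holds with $\eta/2$ in place of $\eta$.

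Now suppose $d/\log n\to\infty$. By Bernstein's inequality and (8), whp $Y_i=\lambda_i+o(d)$ uniformly in $i$. Therefore
$$R_i=\min_bI(\lambda_i\|D\circ\Lambda(u_b))+o(d).$$
The minimum has order $d\min_b\|t_i-u_b\|^2\asymp d(1-\|\pi_i\|^2)^2$. If one node is $\eta$-mixed, the maximizer of $R_i$ thus has $1-\|\pi_i\|^2\ge c$. By (6), at this node $\hat g_1(Y_i/D)\ge c-o(1)$ and $\hat g_2(Y_i/D)=o(1)$. Step 5 selects side 1. ∎

### C.3 Proof of Theorem 10(a)

If $s\ge n^{2/3}$, then for some $\eta>0$ whp at least $\sqrt n$ nodes are $\eta$-mixed, and Theorem 9 applies. Otherwise $s=o(n)$, so $|\mathcal V_b|/n\to w_b$ and $\lambda_i=d(x(t_i)+o(1))$ uniformly in $i$.

The objective in (2) is at least $\frac12\log n+d\{I_\nu(y)-\frac12I_0(y)\}$. The expression in braces tends to infinity with $\|y\|$. Since $\kappa_n\le\frac12\log n$, the minimizers $y_n$ lie in a fixed compact set. Put $z=\lfloor dy_n\rfloor\in\mathcal Z$ and $G=se^{-dI_\nu(y_n)}$. The hypothesis says that
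$$G\ge e^{\epsilon d}\max\{1,ne^{-dI_0(y_n)}\}^{1/2}.\tag{11}$$

Along a subsequence, the types attaining $I_\nu(y_n)$ converge in $\mathrm{supp}\,\nu$. On a fixed neighbourhood of the limit, $I(y_n\|x(t))\le I_\nu(y_n)+\epsilon/4$ eventually. Since $\nu$ gives no mass to pure types, the $\eta$-mixed types in this neighbourhood have positive mass for some $\eta>0$. As $s\ge e^{\epsilon d}\to\infty$, whp at least $cs$ nodes have such types. By (4),
$$F_\eta(z)\ge Ge^{-\epsilon d/4-o(d)},\qquad F(z)\le e^{o(d)}\big(G+ne^{-dI_0(y_n)}\big).$$
By (11), $\sqrt{1+F(z)}\le Ge^{-\epsilon d/2+o(d)}$. So (7) holds with $c_1=\epsilon/5$. ∎

### C.4 Proof of Theorem 10(b)

We give each mixed node a fictitious pure label and show that the graph, together with all the labels, looks like a sample from the model with $s=0$. The calculation is a truncated second moment, as in sparse mixture detection. Assume $s\ge1$. Subcriticality gives $s\le\sqrt n\,e^{-\epsilon d}$, so
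$$s^2\rho\le de^{-2\epsilon d}\to0.$$

*Fictitious labels.* We may generate $S(i,j)=1\{X_{ij}>0\}$ from independent Poisson variables $X_{ij}=X_{ji}$ with means $\mu(t_i,t_j)$, where
$$\mu(t,\bar t)=-\log(1-\rho\pi'\tilde P\bar\gamma)-\log(1-\rho\bar\pi'\tilde P\gamma)=\rho B(t,\bar t)+O(\rho^2).$$
All these means have order $\rho$. Let $\mathbb Q_0$ be the joint law of the cell labels $\chi$ and of $X$ when $s=0$. For $U\subset[n]$, let $e(U)$ be the sum of $X_{ij}$ over pairs in $U$. For $i\in U$, put
$$h_i^U(t)=\prod_{j\notin U}\mathrm{Poi}(X_{ij};\mu(t,u_{\chi_j})),\qquad L_i^U=\frac{\int h_i^U(t)\,d\nu(t)}{\sum_bw_bh_i^U(u_b)},\qquad\bar L_i^U=\min\{L_i^U,n/s\}.$$
In the model with $s$ mixed nodes, keep the true labels outside $\mathcal M$. Independently give each $i\in\mathcal M$ the label $b$ with probability proportional to $w_bh_i^{\mathcal M}(u_b)$. Let $\mathbb Q_1$ be the resulting law of $(\chi,X)$.

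Condition on $\mathcal M=U$, and consider the density with respect to $\mathbb Q_0$ on $\{e(U)=0\}$. The factors $w_{\chi_i}h_i^U(u_{\chi_i})$ for $i\in U$ cancel, as do all factors involving only nodes outside $U$. The absent edges inside $U$ contribute at most $e^{Cs^2\rho}$. So the density is at most
$$e^{Cs^2\rho}\prod_{i\in U}L_i^U.\tag{12}$$

*One node.* Suppose the label counts $n_b$ outside a set $U$ are within $3n^{2/3}$ of $nw_b$. Then $L_i^U=\varphi_1(z)/\varphi_0(z)$, where $z_b$ is the sum of $X_{ij}$ over outside nodes with label $b$. Here $\varphi_0$ and $\varphi_1$ are the mixtures of $\mathrm{Poi}(z;(n_b\mu(t,u_b))_b)$ over $t\sim\sum_bw_b\delta_{u_b}$ and $t\sim\nu$, respectively. Let $\Xi_n$ be the supremum, over these counts, of
$$\sum_z\min\Big\{s\varphi_1(z),\frac{s^2\varphi_1(z)^2}{n\varphi_0(z)}\Big\}.$$

We claim that $\Xi_n\to0$. We have $s^2\le n$ and $\varphi_1(z)/\varphi_0(z)\le e^{Cd}C^{\|z\|_1}$. The terms with $\|z\|_1>rd$ therefore sum to at most
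$$e^{Cd-rd}\sum_z\varphi_1(z)(eC)^{\|z\|_1}\le e^{(C_1-r)d},$$
where $C_1$ does not depend on $r$. Fix $r>C_1$. For the other terms, take $y=z/d$ in (2). Subcriticality and (4) give
$$s\varphi_1(z)\le e^{-\epsilon d+o(d)}\max\{1,n\varphi_0(z)\}^{1/2}.$$
Each of these $O(d^q)$ terms is thus at most $e^{-\epsilon d+o(d)}$, which proves the claim.

The definition of $\Xi_n$ also gives
$$s\,\mathbb P_{\varphi_1}(L_i^U>n/s)\le\Xi_n,\qquad\mathbb E_{\varphi_0}(\bar L_i^U)^2\le\mathbb E_{\varphi_1}\bar L_i^U\le n\Xi_n/s^2.\tag{13}$$

*Second moment.* Let $\mathcal T$ be the event that all label counts are within $n^{2/3}$ of $nw_b$. Restrict the mixed model to the event that $\mathcal T$ holds, $e(\mathcal M)=0$, and $L_i^{\mathcal M}\le n/s$ for all $i\in\mathcal M$. This event has probability $1-o(1)$, by (13) and $s^2\rho\to0$.

Let $\mathcal L$ be the density of the restricted law of $(\chi,X)$ with respect to $\mathbb Q_0$. Then $\mathbb E_0\mathcal L\to1$. By (12),
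$$\mathbb E_0\mathcal L^2\le(1+o(1))\,\mathbb E_{U,\bar U}\,\mathbb E_0\Big[1_{\mathcal T}\prod_{i\in U}\bar L_i^U\prod_{i\in\bar U}\bar L_i^{\bar U}\Big],$$
where $U,\bar U$ are independent uniform sets of size $s$.

Put $H=U\cup\bar U$. The ratios of the Poisson means are bounded, so
$$\bar L_i^U\le e^{Cs\rho}\,C^{\sum_{j\in H\setminus U}X_{ij}}\,\bar L_i^H,$$
and likewise for $\bar U$. Replacing both superscripts by $H$ costs a factor at most $e^{Cs^2\rho}C^{2e(H)}$. Given all labels and all other edges, $e(H)$ is Poisson with mean $O(s^2\rho)$. This factor therefore has conditional expectation $1+o(1)$, uniformly.

On $\mathcal T$, the counts outside $H$ are within $3n^{2/3}$ of $nw_b$. Replace $\mathcal T$ by this larger event and condition on the labels outside $H$. The variables $L_i^H$, $i\in H$, are then independent with mean one. By (13),
$$\mathbb E_0\mathcal L^2\le(1+o(1))\,\mathbb E(1+n\Xi_n/s^2)^{|U\cap\bar U|}\le(1+o(1))(1+\Xi_n/s)^s=1+o(1).$$
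The second inequality uses the fact that the hypergeometric variable $|U\cap\bar U|$ is dominated by Binomial$(s,s/n)$ in convex order (Hoeffding, 1963). Hence $\mathcal L\to1$ in $L^2(\mathbb Q_0)$, and
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0.\tag{14}$$
When $s=0$, (14) is trivial.

*Conclusion.* Let $\Omega_\chi$ be the mean matrix of the pure model with labels $\chi$. For a given rule, let $\theta(\chi,S)$ be the expected average of
$$\frac{\Omega_\chi(i,j)}{\Omega_\chi(i,j)+\Omega_\chi(j,i)}$$
over its chosen arcs $i\to j$, the expectation being over any randomness in the rule. Only an $o_{\mathbb P}(1)$ fraction of the edges meet $\mathcal M$. By Appendix B.5 and (14), the expected accuracy in the first model is $\mathbb E_0\theta+o(1)$.

In the second model, exchange the two coordinates of every label. Its pure version then has the same law $\mathbb Q_0$, with mean matrix $\Omega_\chi'$. The expected accuracy there is $1-\mathbb E_0\theta+o(1)$, so the two accuracies sum to $1+o(1)$.

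By (14), an estimator consistent under both models would be within $o_{\mathbb P}(d)$ of both $\Omega_\chi$ and $\Omega_\chi'$ under $\mathbb Q_0$. This contradicts (5). For symmetric $\tilde P$ and $w$, take the two models to be equal. ∎

### C.5 Proof of Corollary 11

The first hypothesis gives $\kappa_n=0$ and $\log n=O(d)$. By Theorems 9 and 10(a), it remains to treat subsequences with $d\asymp\log n$ and $\log s=o(d)$.

Bernstein's inequality and a union bound give $Y_i=\lambda_i+o(d)$ for all mixed nodes whp. These nodes have
$$R_i=dI_0(x(t))+o(d)\ge(1+\epsilon-o(1))\log n.$$
Whp every node has $\|Y_i\|_1\le Cd$. On this event, (8) shows that each pure node satisfies $R_i\le I(Y_i\|\mathbb EY_i)+o(d)$. Apply (3), with a union bound over the nodes and the $O(d^q)$ possible values of $Y_i$. Whp all pure nodes then have $R_i\le(1+\epsilon/2)\log n$. So the maximizer in Step 5 is mixed, and side 1 is selected by (6).

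Under the second hypothesis,
$$\frac{\kappa_n}{d}\ge\min_{y\ge0}\Big\{I(y\|x(t))+\frac12\Big(\frac{I_0(x(t))}{1-\epsilon}-I_0(y)\Big)_+\Big\}.$$
Here $I_0(x(t))>0$, because $x$ is injective and $t$ is mixed. The function being minimized is continuous, positive everywhere, and tends to infinity with $\|y\|$. Its minimum is a positive constant, so $s=1$ is subcritical. ∎

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. *Electronic Journal of Statistics* 9.

Braun, G. and Tyagi, H. (2023). Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv:2205.12104.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory* 60.

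Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Dreveton, M., Liu, E. S., Grossglauser, M. and Thiran, P. (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.

Guo, F., Yang, Z. and Zhou, T. (2013). Predicting link directions via a recursive subgraph-based ranking. *Physica A* 392.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

Jin, J., Ke, Z. T. and Luo, S. (2017). Mixed membership estimation for social networks. arXiv:1708.07852.

Koo, J., Tang, M. and Trosset, M. W. (2023). Popularity adjusted block models are generalized random dot product graphs. *Journal of Computational and Graphical Statistics* 32.

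Kotekal, S. (2022). Statistical limits of sparse mixture detection. *Electronic Journal of Statistics* 16.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* 51.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17.

Qing, H. (2021). Overlapping and nonoverlapping models. arXiv:2111.01392.

Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.

Qing, H. and Wang, J. (2021). Directed mixed membership stochastic blockmodel. arXiv:2101.02307.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*.

Rohe, K., Qin, T. and Yu, B. (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *PNAS* 113.

Sengupta, S. and Chen, Y. (2018). A block model for node popularity in networks with community structure. *Journal of the Royal Statistical Society B* 80.

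Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7.

Zhang, J., Wang, C. and Wang, J. (2014). Who proposed the relationship? Recovering the hidden directions of undirected social networks. *WWW*.

Zhou, Z. and Amini, A. A. (2020). Optimal bipartite network clustering. *Journal of Machine Learning Research* 21.
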